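\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{xmpl}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Cheating among Colluders in the Knaster Gain Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gain game of Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) measures what a cartel earns in the Knaster procedure when its members tell each other their true valuations. We ask whether the gain can be shared so that no group of members has a safe lie, that is, a false report that never harms the group and sometimes benefits it. Let the cartel contain $s$ of the $n$ agents. For valuations in $[0,1]$, an individually rational sharing rule that deters all groups of at most $t<s$ members exists if and only if $t\le n-s$, and we find exactly the least guaranteed gain that must be conceded to larger groups. Among the individually rational rules that are linear in the gaps between ordered reports, we characterize those that deter every group. Finally, for $s\ge4$, sharing by the Shapley value deters every group if and only if $n>3s(s-1)/2$.
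\end{abstract}

\section{Introduction}

Fragnelli and Marina (2009) showed that completely risk-averse agents can profit from the Knaster procedure (1946) by forming a cartel: they disclose their valuations to each other, all declare the highest one, and share the gain. Briata, Dall'Aglio and Fragnelli (2012) studied how such a cartel can grow and associated cooperative games with it. Briata, Dall'Aglio, Dall'Aglio and Fragnelli (2017) computed the Shapley value of the {\em gain game} and found its coalitions of maximal gain. In this model, truthful disclosure is part of the definition of a collusion, and it serves the cartel as a whole. But some members may do to their partners what the cartel does to the outsiders. In this paper we ask which cartels can prevent this by a suitable division of the gain.

The internal incentives of cartels are a classical subject in auction theory. McAfee and McMillan (1992) and Mailath and Zemsky (1991) design mechanisms by which a bidding ring learns the valuations of its members, in Bayesian models. The work closest in spirit to ours is that of Graham, Marshall and Richard (1990), who relate rings nested within rings to the Shapley value; see Asker (2010) for a ring that used a variant of their scheme. In fair division, Corradi and Corradi (2011) examine collusion in variants of the Knaster procedure, and Huang, Tao, Yang and Zhou (2025) bound the gains from collusion in mechanisms without money. Our incentive requirement uses no prior. It is a version, for groups that can transfer money, of the risk-averse truthfulness of Bu, Song and Tao (2023) and Hartman, Segal-Halevi and Tao (2025). We know of no earlier study of cheating inside a Knaster cartel.

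The answer depends on the number of agents left outside. Suppose that valuations lie in $[0,1]$, and that no member may end up worse off than without the collusion. Then a cartel can deter all groups of up to $t$ of its members exactly when there are at least $t$ outsiders. In particular, a cartel of $s$ agents out of $n$ can deter every group exactly when $s\le(n+1)/2$. The familiar ways of sharing fall far short of this limit. Equal sharing can be cheated whenever $s\ge3$, and the Shapley value resists only up to $s\approx\sqrt{2n/3}$.

Section \ref{basic} describes the model. Section \ref{deter} proves the threshold, computes what larger groups can secure, and shows that for arbitrary rules the bound on valuations cannot be dropped. Section \ref{linear} characterizes the individually rational linear rules that deter every group. Section \ref{shap} treats the Shapley value, with the computations in the Appendix, and Section \ref{concl} lists some open questions.

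\section{Notation and Basic Definitions}
\label{basic}

Throughout, valuations, reports and declarations belong to a set $I$, which is either $[0,1]$ or $[0,\infty)$. A statement that does not specify $I$ holds for both choices. We write $u^+=\max\{u,0\}$.

\subsection{The procedure and the gain game}

One object is to be assigned among the agents in $N=\{1,\dots,n\}$. Agent $i$ has a private valuation $v_i$, and utility is transferable. Given declarations $p\in I^N$, the Knaster procedure sells the object to an agent with the highest declaration at the price $\max p$, and pays each agent $i$ the amount
\[
K_i(p)=\frac{p_i}{n}+\frac{\max p}{n}-\frac1{n^2}\sum_{j\in N}p_j .
\]
Ties may be broken in any way. If the members of a coalition $Q$ all declare their highest valuation instead of the true ones, their total utility rises by
\begin{equation}
\label{gain}
v_g(Q)=\frac{n-|Q|}{n^2}\sum_{i\in Q}\Big(\max_{j\in Q}v_j-v_i\Big),
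\end{equation}
whatever the others declare. This is the characteristic function of the gain game.

\subsection{Sharing rules and safe lies}

Fix a {\em cartel} $S\subset N$ of size $s$, with $2\le s\le n-1$, and let $m=n-s$ be the number of {\em outsiders}. The members submit {\em reports} $r\in I^S$ to the cartel. Put
\[
B(r)=\max_{i\in S}r_i,\qquad D(r)=\sum_{i\in S}\big(B(r)-r_i\big).
\]
Every member then declares $B(r)$ in the procedure, and the outsiders declare some $w\in I^{N\setminus S}$. If the cartel obtains the object, it goes to a member with the highest report, at the price $B(r)$. The cartel collects $mD(r)/n^2$ more than it would by declaring $r$.

\begin{defn}
A {\em sharing rule} is a map $\psi:I^S\to\mathbb R^S$ with $\sum_{i\in S}\psi_i(r)=mD(r)/n^2$. Under $\psi$, member $i$ is paid $K_i(r,w)+\psi_i(r)$ in all. The rule is {\em individually rational} if $\psi_i(r)\ge0$ for all $i$ and $r$.
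\end{defn}

An individually rational rule thus selects an imputation of the gain game restricted to $S$, computed at the reports.

A {\em group} is a nonempty proper subset $T$ of $S$. We write $t=|T|$, $R=S\setminus T$ and $\rho=s-t$. The group knows its own valuations $v_T$ and nothing about the other agents, so it regards every {\em scenario} $(r_R,w)$ as possible. A {\em lie} is a pair $(v_T,r_T)$ of valuations and reports; for convenience we allow $r_T=v_T$. We set
\[
b=\max_{i\in T}v_i,\qquad b'=\max_{i\in T}r_i .
\]
If the group receives the object, it hands it to the member who values it most. The purchase then contributes $b-b'$ to its total utility, and this is zero under truthful reporting. Let $G=G(r_R,w)$ be the total utility of $T$ when it reports $r_T$, minus its total utility when it reports $v_T$.

\begin{defn}
A lie is {\em safe} if $G\ge0$ in every scenario and $G>0$ in some scenario. Its {\em guaranteed gain} is the infimum of $G$ over all scenarios. A rule is {\em $t$-proof} if no group of at most $t$ members has a safe lie, for any valuations. It is {\em cheat-proof} if it is $(s-1)$-proof.
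\end{defn}

We denote by $\Gamma_t(\psi)$ the supremum of the guaranteed gains of all lies by groups of size $t$. Since truthful reporting is allowed, $\Gamma_t(\psi)\ge0$.

\subsection{Linear rules}

Let $r_{(1)}\ge\dots\ge r_{(s)}$ be the ordered reports. Briata et al.\ (2017) write the Shapley value as a linear combination of the gaps between consecutive valuations, and we consider all anonymous rules of that form. A rule is {\em linear} if each share is a linear combination of the gaps $r_{(h)}-r_{(h+1)}$, with one coefficient of the $h$-th gap for the $h$ highest members and another for the rest. Since $D(r)=\sum_h(s-h)(r_{(h)}-r_{(h+1)})$, one parameter per gap is free. We choose the parameters $f_1,\dots,f_{s-1}$, called {\em fees}, so that
\begin{equation}
\label{lin}
\psi_i(r)=\frac1{n^2}\sum_{h=1}^{s-1}\gamma_{ih}\big(r_{(h)}-r_{(h+1)}\big),\qquad
\gamma_{ih}=\begin{cases}a_h-(s-h)&\text{if $i$ has rank}\le h\\ m+h-f_h&\text{otherwise,}\end{cases}
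\end{equation}
where $a_h=(s-h)f_h/h$. We also put $f_0=a_s=0$. The rule is individually rational if and only if
\begin{equation}
\label{ir}
h\le f_h\le m+h\qquad(1\le h\le s-1).
\end{equation}

To see why the $f_h$ are fees, call a member {\em high} at the level $\theta\ge0$ if his or her report exceeds $\theta$, and {\em low} otherwise. When all members declare $B=B(r)$, the procedure pays member $i$ the amount $K_i(r,w)+\big(n(B-r_i)-D(r)\big)/n^2$. Comparing this with \eqref{lin} gives
\begin{equation}
\label{pay}
n^2\big(K_i(r,w)+\psi_i(r)\big)=mB+n\max\{B,\max w\}-\sum_{j\notin S}w_j+\int_0^\infty\pi_i(\theta)\,d\theta .
\end{equation}
Here, if $h$ members are high at $\theta$, then $\pi_i(\theta)=a_h$ for a high member and $\pi_i(\theta)=-f_h$ for a low one. So at each level the low members pay a fee, which the high members divide equally.

At a level where $z$ members of $T$ and $x$ members of $R$ are high, the net receipt of $T$ equals the net payment of $R$, namely
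\begin{equation}
\label{F}
F(z,x)=(\rho-x)f_{z+x}-x\,a_{z+x},
\end{equation}
where a term with coefficient zero is omitted. Given a lie and a scenario, let $y(\theta)$, $z(\theta)$ and $x(\theta)$ be the numbers of entries exceeding $\theta$ in $v_T$, $r_T$ and $r_R$, respectively. If $b'=b$, only the integral in \eqref{pay} is affected by the lie, and in every scenario
\begin{equation}
\label{G}
n^2G=\int_0^b\big[F(z(\theta),x(\theta))-F(y(\theta),x(\theta))\big]\,d\theta .
\end{equation}
In particular, $G$ vanishes identically when $r_T$ is a rearrangement of $v_T$.

\begin{xmpl}
\label{ex}
Equal sharing is the linear rule with $f_h=nh/s$, and it has $F(z,x)=\frac ns(\rho z-tx)$. A group whose members all report $b$ therefore gains
\[
\frac{s-t}{ns}\sum_{i\in T}(b-v_i)
\]
in every scenario. This is $s/n$ times the worth of $T$ in the gain game with $s$ agents: the cartel reproduces the game that it exploits. Equal sharing is not even $2$-proof when $s\ge3$.

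For instance, take $I=[0,\infty)$ and the valuations $10,6,3,2,1$ used by Briata et al.\ (2017). The coalition of maximal gain is $\{1,4,5\}$, with worth $34/25$. If it shares equally, agents $1$ and $4$ secure a further $8/15$ by both reporting $10$.
\end{xmpl}

\section{Deterring Groups of Cheaters}
\label{deter}

Our main result concerns arbitrary individually rational rules, with no assumption of linearity, anonymity or continuity.

\begin{thm}
\label{main}
Let $I=[0,1]$ and $1\le t\le s-1$.
\begin{enumerate}[a)]
\item An individually rational $t$-proof sharing rule exists if and only if $t\le m$. In that case the linear rule with fees
\begin{equation}
\label{feps}
f_h=\max\{h,\;m+1-\varepsilon h\},\qquad \varepsilon=\frac1{2m^3},
\end{equation}
has both properties.
\item Over all individually rational sharing rules,
\[
\min_\psi\Gamma_t(\psi)=\frac{(s-t)\,(t-m-1)^+}{n^2}.
\]
The linear rule with fees $f_h=\max\{h,m+1\}$ attains the minimum for all $t$ at once.
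\end{enumerate}
Part a) also holds for $I=[0,\infty)$ if only linear rules are admitted.
\end{thm}

A group may raise some reports and lower others, and we must find an unfavorable scenario for each such combination. The next lemma reduces this task to a finite problem at a single level. The idea of supporting truthful reports by beliefs that depend on the true valuations is familiar from Cr\'emer and McLean (1988); here the beliefs are only a tool of the proof.

\begin{lem}
\label{avg}
Consider a linear rule with $f_h\le m+h$ for all $h$, and a group of size $t$.
\begin{enumerate}[i)]
\item In a scenario in which all outsiders declare $b$ and no report in $R$ exceeds $b$,
\begin{equation}
\label{Gle}
n^2G\le\int_0^b\big[F(z(\theta),x(\theta))-F(y(\theta),x(\theta))\big]\,d\theta-(b'-b)^+ .
\end{equation}
\item Suppose that $q_1,\dots,q_t$ are probability distributions on $\{0,\dots,\rho\}$, stochastically nondecreasing in the index. Suppose also that, for each $y\in\{1,\dots,t\}$, the function
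\[
z\longmapsto\sum_{x=0}^\rho q_y(x)F(z,x),\qquad z\in\{0,\dots,t\},
\]
has its unique maximum at $z=y$. Then every lie that is not a rearrangement has $G<0$ in some scenario. In particular, the group has no safe lie.
\end{enumerate}
\end{lem}

\begin{proof}
i) Under truthful reporting $B=b$. If $b'\le b$, the lie does not increase $B$, so it does not increase the terms outside the integral in \eqref{pay}. The group can receive the object only if $b'=b$, so the purchase contributes zero. No fees are paid at levels above $b$, and \eqref{Gle} follows.

If $b'>b$, the group receives the object and $B=b'$. Besides the integral in \eqref{Gle}, there are three contributions to $n^2G$. The purchase gives $-n^2(b'-b)$. The terms outside the integral in \eqref{pay} give $t(m+n)(b'-b)$. The levels in $[b,b')$ give at most $\rho(m+t)(b'-b)$, since $F(z,0)=\rho f_z$. As $n=m+t+\rho$, we have
\[
n^2-t(m+n)-\rho(m+t)=m^2+m\rho+\rho^2\ge1,
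\]
which proves \eqref{Gle}.

ii) Evaluating the quantile functions of the $q_y$ at one uniform random variable gives random variables $X_1\le\dots\le X_t$, where $X_y$ has distribution $q_y$. Put $X_0=0$. The function $x(\theta)=X_{y(\theta)}$ is nonincreasing and right-continuous, takes values in $\{0,\dots,\rho\}$, and vanishes for $\theta\ge b$. It is therefore the counting function of a random vector of reports $r_R\in[0,b]^R$. Let all outsiders declare $b$, and take expectations in \eqref{Gle}.

For $\theta<b$ we have $y(\theta)\ge1$. By hypothesis, the expected integrand is then nonpositive, and it is negative wherever $z(\theta)\ne y(\theta)$. Two right-continuous step functions that differ at a point differ on an interval. Hence the expectation of $G$ is negative unless $b'\le b$ and $z=y$ on $[0,b)$, that is, unless $r_T$ is a rearrangement of $v_T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
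We begin with the lower bounds. Let $\psi$ be individually rational and $t\ge m+1$. Let the group have valuations $(1,0,\dots,0)$ and report $(1,\dots,1)$. The purchase of the object contributes nothing, and $\sum_{i\in T}K_i$ rises by $(n-t)(t-1)/n^2$. After the lie, the shares of the group are nonnegative. Before the lie, their sum is at most the whole gain of the cartel, which is
\[
\frac m{n^2}\Big(t-1+\sum_{k\in R}(1-r_k)\Big).
\]
Since $n-t-m=\rho$, we obtain
\begin{equation}
\label{low}
n^2G\ge\rho(t-1)-m\sum_{k\in R}(1-r_k)\ge\rho\,(t-m-1)\ge0 .
\end{equation}
If all members of $R$ report $1$, the first bound is $\rho(t-1)>0$. So the lie is safe. This proves necessity in a) and the lower bound in b). If $I=[0,\infty)$ and the rule is linear, \eqref{G} shows that $G$ does not depend on $w$ and is unchanged when the reports in $R$ are truncated at $1$. The same lie is therefore safe in that case too.

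For the upper bound in b), take $f_h=\max\{h,m+1\}$, which satisfies \eqref{ir}. Given any lie, let the members of $R$ report $0$ and the outsiders declare $b$. For $\theta<b$ we have $F(y(\theta),0)\ge\rho(m+1)$ and $F(z(\theta),0)\le\rho\max\{t,m+1\}$. Since $b\le1$, \eqref{Gle} gives $n^2G\le\rho(t-m-1)^+$.

It remains to show that the rule \eqref{feps}, which also satisfies \eqref{ir}, leaves no safe lie to a group of any size $t\le m$. For $1\le z\le t$ we have $F(z,0)=\rho(m+1-\varepsilon z)$, while $F(0,0)=0$. Moreover,
\[
F(z,1)=f_{z+1}\Big(\rho-\frac s{z+1}\Big)\qquad(0\le z\le t).
\]
If $z+1=s$, the bracket vanishes, and we may define $f_s$ by \eqref{feps}. For $h\le m+1$ we have $|f_h-(m+1)|\le\varepsilon h$. Thus $F(z,1)$ differs from
\[
F_0(z)=(m+1)\Big(\rho-\frac s{z+1}\Big)
\]
by at most $\varepsilon|\rho z-t|\le\varepsilon\rho t<s/(2m^2)$.

The increments of $F_0$ on $\{0,\dots,t\}$ are $(m+1)s/((z+1)(z+2))\ge s/m$. Each increment exceeds the next one, if there is one, by
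\[
\frac{2(m+1)s}{(z+1)(z+2)(z+3)}\ge\frac{2s}{m^2}.
\]
The perturbation changes an increment by less than $s/m^2$. Therefore the increments $A_z=F(z+1,1)-F(z,1)$ satisfy $A_0>A_1>\dots>A_{t-1}>0$, and we can choose numbers with
\[
0<\kappa_1<\frac{\rho\varepsilon}{A_1}<\kappa_2<\dots<\frac{\rho\varepsilon}{A_{t-1}}<\kappa_t .
\]
Let $q_y$ be supported on $\{0,1\}$, with $q_y(1)/q_y(0)=\kappa_y$. These distributions are stochastically increasing. The increment of $F(z,0)+\kappa_yF(z,1)$ from $z$ to $z+1$ is positive for $z=0$, and equals $\kappa_yA_z-\rho\varepsilon$ for $z\ge1$. It is thus positive for $z<y$ and negative for $z\ge y$, and Lemma \ref{avg} applies.
\end{proof}

\begin{rem}
The proof of \eqref{low} uses only that the shares are nonnegative and add up to at most the gain. On $[0,1]$, a cartel therefore cannot improve on Theorem \ref{main} by burning part of the gain, or by making the shares depend on the declarations of the outsiders.
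\end{rem}

The sizes at which a cartel can protect itself turn out to be the sizes that can be strictly optimal in the gain game. The bound on coalitions of maximal gain used below is essentially that of Briata et al.\ (2017, Section 5).

\begin{cor}
\label{sizes}
Let $I=[0,1]$. The following are equivalent:
\begin{enumerate}[i)]
\item a cartel of size $s$ has an individually rational cheat-proof rule;
\item $s\le(n+1)/2$;
\item for some valuations, every coalition of maximal gain has size $s$.
\end{enumerate}
Moreover, the minimum of $\max_t\Gamma_t(\psi)$ over the individually rational rules is
\[
\frac1{n^2}\left\lfloor\frac{\big((2s-n-1)^+\big)^2}{4}\right\rfloor .
\]
\end{cor}

\begin{proof}
The equivalence of i) and ii) is Theorem \ref{main} a) with $t=s-1$. The last formula follows from part b), since $s-t$ and $t-m-1$ have sum $2s-n-1$.

Let $Q$ be a coalition of size $k\ge n/2+1$, and remove a member with the second highest valuation. The sum in \eqref{gain} retains at least the fraction $(k-2)/(k-1)$ of its value. Since $(n-k+1)(k-2)\ge(n-k)(k-1)$, the worth does not decrease. So iii) implies ii). Conversely, give valuation $0$ to $s-1$ agents and valuation $1$ to the rest. The largest worth of a coalition of size $k$ is $(n-k)\min\{k-1,s-1\}/n^2$. Under ii), it is maximal only at $k=s$.
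\end{proof}

For arbitrary rules, the bound on the valuations is needed. Without it, a cartel of any size can deter lies by an artificial rule that oscillates at very high reports.

\begin{prop}
If $I=[0,\infty)$, every cartel has an individually rational cheat-proof rule.
\end{prop}

\begin{proof}
If the highest report $B$ is tied, share equally. Otherwise give its author the fraction $\frac12+\frac1{2s}\sum_j\sin(Br_j)$ of the gain, where $j$ runs over the other members, and divide the rest equally among them. The rule is individually rational. It is anonymous, so rearrangements have $G\equiv0$.

Given any other lie, let one member of $R$ report $\xi>\max\{b,b'\}$, and let all remaining agents outside $T$ report or declare $0$. The group does not receive the object, and the change in $\sum_{i\in T}K_i$ does not depend on $\xi$. As $D=(s-1)\xi+O(1)$, we get
\[
n^2G=-\frac{tm}{2s}\,\xi\,\Sigma(\xi)+O(1),\qquad\Sigma(\xi)=\sum_{j\in T}\big(\sin(\xi r_j)-\sin(\xi v_j)\big).
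\]
The function $\Sigma$ is a nontrivial combination of sines with distinct positive frequencies. It is bounded, with mean value zero and positive mean square on $[0,\infty)$, so $\limsup_{\xi\to\infty}\Sigma(\xi)>0$. Hence $G<0$ for some $\xi$.
\end{proof}

\section{Cheat-Proof Linear Rules}
\label{linear}

We now determine which individually rational linear rules are cheat-proof. Two types of lie will be decisive. In both, all members but one act together, and their valuations are $0$ or $1$.
\begin{description}
\item[Inflation of order $h$] ($1\le h\le s-2$). Exactly $h$ members of the group have valuation $1$. One member with valuation $0$ reports $1$.
\item[Pooling of order $h$] ($1\le h\le s-3$). Exactly $h+1$ members of the group have valuation $1$. One of them and one member with valuation $0$ report the same number $c\in(0,1)$.
\end{description}
All other members of the group report truthfully. For $0\le h\le s-2$, put
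\[
d_h=f_h-f_{h+1},\qquad e_h=a_{h+1}-a_{h+2}.
\]

\begin{thm}
\label{char}
For an individually rational linear rule, the following are equivalent:
\begin{enumerate}[i)]
\item the rule is cheat-proof;
\item no inflation and no pooling is safe;
\item $d_h>0$ and $e_h>0$ for $1\le h\le s-2$, and
\[
\frac{d_1}{e_1}<\frac{d_2}{e_2}<\dots<\frac{d_{s-2}}{e_{s-2}} .
\]
\end{enumerate}
\end{thm}

Thus a rule that protects one member against all the others also withstands every smaller group, and cheat-proofness can be checked in $O(s)$ operations. We first compute the gains from the two types of lie.

\begin{lem}
\label{two}
Consider any linear rule.
\begin{enumerate}[i)]
\item If $e_h>0$ and $d_h\le0$, the inflation of order $h$ is safe. If $d_h<0$ as well, its guaranteed gain is positive.
\item If $e_h,e_{h+1}>0$, $d_h\ge0$ and $d_he_{h+1}\ge d_{h+1}e_h$, some pooling of order $h$ is safe. If the last inequality is strict, some pooling of order $h$ has a positive guaranteed gain.
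\end{enumerate}
\end{lem}

\begin{proof}
Here $\rho=1$, so $F(z,0)=f_z$ and $F(z,1)=-a_{z+1}$. Let $\xi$ be the report of the remaining member, truncated at $1$. Both lies have $b'=b=1$, so \eqref{G} applies. For the inflation it gives $n^2G=\xi e_h-(1-\xi)d_h$, which proves i).

For the pooling, $y=h+1$ on $[0,1)$, while $z=h+2$ on $[0,c)$ and $z=h$ on $[c,1)$. Hence $n^2G$ is affine in $\xi$ on $[0,c]$ and on $[c,1]$. Its values at $\xi=0$, $c$ and $1$ are
\begin{equation}
\label{three}
(1-c)d_h-c\,d_{h+1},\qquad(1-c)d_h+c\,e_{h+1},\qquad c\,e_{h+1}-(1-c)e_h .
\end{equation}
Choose $c$ with $c/(1-c)=e_h/e_{h+1}$. The first value is nonnegative, the second is positive and the third is zero. If $d_he_{h+1}>d_{h+1}e_h$, the first is positive, and a slightly larger $c$ makes all three positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Clearly i) implies ii). Note that all fees are positive, by \eqref{ir}. Since $a_h=(s/h-1)f_h$, we have $e_h>0$ whenever $d_{h+1}>0$, and also $e_{s-2}=a_{s-1}>0$.

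Assume ii). If $d_h\le0$ for some $h\ge1$, take the largest such $h$. Then $e_h>0$, and Lemma \ref{two} i) gives a safe inflation. So $d_h>0$ for all $h\ge1$, and consequently $e_h>0$ for all $h\ge0$. By Lemma \ref{two} ii), the ratios $d_h/e_h$ are strictly increasing for $h\ge1$. This is iii).

Assume iii). Then $e_0>0$ and $d_0=-f_1<0$. Choose numbers with
\[
0<\kappa_1<\frac{d_1}{e_1}<\kappa_2<\dots<\frac{d_{s-2}}{e_{s-2}}<\kappa_{s-1},
\]
and for $1\le j\le s-1$ define
\[
H_j(h)=f_h-\kappa_ja_{h+1}\qquad(0\le h\le s-1).
\]
The increment $H_j(h+1)-H_j(h)=\kappa_je_h-d_h$ is positive for $h<j$ and negative for $h\ge j$. So $H_j$ has its unique maximum at $j$.

Let $\mu_1=1$ and $\mu_{j+1}=\kappa_j\mu_j$. For a group of any size $t$, and for $1\le y\le t$, let $q_y(x)$ be proportional to $\binom\rho x\mu_{y+x}$. These weights describe affiliated types in the sense of Milgrom and Weber (1982). The likelihood ratio $q_{y+1}(x)/q_y(x)$ is proportional to $\kappa_{y+x}$, which increases with $x$. Hence the $q_y$ are stochastically increasing. From \eqref{F} and the identities $(\rho-x)\binom\rho x=\rho\binom{\rho-1}x$ and $x\binom\rho x=\rho\binom{\rho-1}{x-1}$, we get
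\begin{align*}
\sum_{x=0}^\rho\binom\rho x\mu_{y+x}F(z,x)
&=\rho\sum_{x=0}^{\rho-1}\binom{\rho-1}x\big(\mu_{y+x}f_{z+x}-\mu_{y+x+1}a_{z+x+1}\big)\\
&=\rho\sum_{x=0}^{\rho-1}\binom{\rho-1}x\mu_{y+x}\,H_{y+x}(z+x).
\end{align*}
Every term of the last sum has its unique maximum at $z=y$. By Lemma \ref{avg}, the group has no safe lie.
\end{proof}

\begin{xmpl}[Example \ref{ex}, continued]
For $n=5$ and $s=3$, the individually rational cheat-proof linear rules are those with $3\ge f_1>f_2\ge2$. The choice $(f_1,f_2)=(3,2)$ gives $\frac4{25}(r_{(1)}-r_{(2)})$ to the highest member, nothing to the second, and $\frac2{25}(r_{(2)}-r_{(3)})$ to the lowest. At the valuations $10,2,1$, the shares are $32/25$, $0$ and $2/25$.
\end{xmpl}

\begin{rem}
Unequal shares are unavoidable in large cartels. For $s\ge3$, an individually rational cheat-proof linear rule has $f_1>f_{s-1}\ge s-1$. By \eqref{lin}, the highest member receives the fraction $(f_1-1)/m>(s-2)/m$ of the gain generated by the first gap. For $n$ odd and $s=(n+1)/2$, this exceeds $1-1/m$.
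\end{rem}

\section{Sharing by the Shapley Value}
\label{shap}

Restrict the game \eqref{gain} to the subsets of $S$, and compute it at the reports, in the spirit of the collusion games of Briata, Dall'Aglio and Fragnelli (2012). The {\em Shapley rule} gives each member his or her Shapley value (Shapley, 1953) in this game.

\begin{thm}
\label{shapthm}
The Shapley rule is cheat-proof if and only if one of the following holds:
\[
s=2;\qquad\quad s=3\ \text{ and }\ n\ge7;\qquad\quad s\ge4\ \text{ and }\ n>3\binom s2 .
\]
In these cases it is also individually rational. If $s\ge4$ and $n\le3\binom s2$, a group of $s-1$ members has a lie with a positive guaranteed gain.
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Table \ref{tab} compares this threshold with that of Corollary \ref{sizes}.

\begin{table}[ht]
\centering
\caption{The least $n$ for which a cartel of size $s$ is cheat-proof ($I=[0,1]$)}
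\label{tab}
\begin{tabular}{|l|ccccccc|}\hline
$s$&2&3&4&5&6&7&8\\ \hline
Best individually rational rule&3&5&7&9&11&13&15\\
Shapley rule&3&7&19&31&46&64&85\\ \hline
\end{tabular}
\end{table}

\begin{xmpl}
Let $I=[0,\infty)$, $n=18$ and $s=4$. By \eqref{shapfee} below, the fees of the Shapley rule are $25/3$, $13/2$ and $23/4$. They decrease, so no inflation is safe. However,
\[
d_1=\tfrac{11}6,\quad d_2=\tfrac34,\quad e_1=\tfrac{55}{12},\quad e_2=\tfrac{23}{12},
\]
and $d_1/e_1=2/5>9/23=d_2/e_2$. Suppose that three members with valuations $17,17,0$ report $17,12,12$. By \eqref{three}, rescaled, $n^2G$ equals $1/6$ if the fourth member reports $0$, equals $193/6$ if the report is $12$, and equals $1/12$ if it is at least $17$. In between it is affine, so the three always gain. With one more outsider, the two ratios become $12/29<5/12$, and the rule is cheat-proof.
\end{xmpl}

\section{Concluding Remarks}
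\label{concl}

With bounded valuations, the truthful disclosure assumed in the gain game can be protected against every group, by an individually rational rule, exactly when $s\le(n+1)/2$. Up to that size a simple linear rule suffices. The Shapley rule suffices only for cartels of order at most $\sqrt n$.

We have assumed that membership of the cartel reveals nothing about valuations. In the formation mechanism of Briata et al.\ (2017) the ranking of the agents is known, and fewer scenarios are then available to deter a lie. It would be interesting to know how much can be revealed while a cartel forms without destroying cheat-proofness. We also leave open the size of the smallest group that can cheat the Shapley rule in a large cartel, and the corresponding questions for the nucleolus.

\appendix
\section{Appendix: Proof of Theorem \ref{shapthm}}

We first compute the fees. As in Briata et al.\ (2017), we decompose the game along the gaps.

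\begin{lem}
The Shapley rule is linear, with fees
\begin{equation}
\label{shapfee}
f_h=\frac m{h+1}+\frac h2+\frac{(s+1)h}{(h+1)(h+2)} .
\end{equation}
\end{lem}

\begin{proof}
The game at the reports $r$ is the sum, over $h$, of $r_{(h)}-r_{(h+1)}$ times the game in which the $h$ highest members report $1$ and the others report $0$. By linearity and symmetry of the Shapley value, the rule is linear, and it is enough to treat these games.

A coalition with $\alpha$ members reporting $1$ and $\beta$ members reporting $0$ has worth $(n-\alpha-\beta)\beta/n^2$ if $\alpha\ge1$, and $0$ otherwise. A further member reporting $0$ adds $(n-1-\alpha-2\beta)/n^2$ if $\alpha\ge1$, and nothing otherwise. By the formula of Owen (1972), the Shapley value of a player is the integral, over $p\in[0,1]$, of the expected marginal contribution to a coalition containing each other player independently with probability $p$. For a member reporting $0$, the value multiplied by $n^2$ is therefore
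\begin{multline*}
\int_0^1\Big[\big(1-(1-p)^h\big)\big(n-1-2(s-h-1)p\big)-hp\Big]\,dp\\
=\frac{(n-1)h}{h+1}-(s-h-1)\Big(1-\frac2{(h+1)(h+2)}\Big)-\frac h2 .
\end{multline*}
By \eqref{lin} this equals $m+h-f_h$. Hence
\[
f_h=\frac{n-1}{h+1}+\frac h2-\frac{2(s-h-1)}{(h+1)(h+2)},
\]
which is \eqref{shapfee}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shapthm}]
For $1\le h\le s-2$, put $k=h+3$, so that $4\le k\le s+1$. Substituting \eqref{shapfee} in the definitions of $d_h$ and $e_h$ gives
\begin{align*}
d_h&=\frac{mk+(s+1)(k-4)}{k(k-1)(k-2)}-\frac12,\\
e_h&=\frac{m(2s+2-k)}{k(k-1)(k-2)}+\frac{(s+1)(2s+3-k)}{(k+1)k(k-1)}+\frac12 .
\end{align*}
In particular, $e_h>0$ in all cases. We can write
\[
d_h=\frac{P_k}{k(k-1)(k-2)},\qquad d_h+e_h=\frac{2(s+1)\,Q_k}{k(k-1)(k-2)},
\]
where
\[
P_k=(n+1)k-4(s+1)-3\binom k3,\qquad Q_k=n+1-\frac{3(s+2)}{k+1}>0 .
\]
For $4\le k\le s$, it follows that $d_{h+1}e_h-d_he_{h+1}$ has the sign of
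\begin{equation}
\label{W}
W_k=P_{k+1}Q_k-P_kQ_{k+1}=\Big(n+1-3\binom k2\Big)Q_k-\frac{3(s+2)}{(k+1)(k+2)}\,P_k .
\end{equation}
Put $C=\binom s2$. For $s\ge4$ we have
\begin{align*}
P_{s+1}&=(s+1)(n-3-C),&Q_{s+1}&=n-2,\\
P_s&=(n-3)s-4-(s-2)C,&Q_s&=n-2-\frac3{s+1},
\end{align*}
and therefore
\begin{equation}
\label{Ws}
W_s=(n-2)(n+1-3C)-3(n-3-C)=(n-3)(n-1-3C)+4 .
\end{equation}

\emph{Sufficiency.} We first check condition iii) of Theorem \ref{char}. For $s=2$ it is empty. For $s=3$ it reduces to $d_1=(n-6)/6>0$. Let $s\ge4$ and $n>3C$. For $4\le k\le s+1$,
\[
\frac{P_k}k=n+1-\frac{4(s+1)}k-\binom{k-1}2\ge n-s-C>0,
\]
so $d_h>0$ for $1\le h\le s-2$. By \eqref{Ws}, $W_s>0$. For $4\le k\le s-1$ we have
\[
n+1-3\binom k2\ge3C+2-3\binom{s-1}2=3s-1 .
\]
Also $P_k<kQ_k$, because $4(s+1)\ge3(s+2)$. Since $3k\le(k+1)(k+2)$, \eqref{W} gives
\[
W_k>\big(3s-1-(s+2)\big)Q_k>0 .
\]
The ratios $d_h/e_h$ are thus strictly increasing.

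In each of the three cases of the theorem, the fees are decreasing, $n-1\ge C$ and $3n\ge4s-2$. The last two inequalities give
\[
f_{s-1}=\frac{n-1}s+\frac{s-1}2\ge s-1,\qquad f_1=\frac n2-\frac{s-2}3\le m+1 .
\]
So \eqref{ir} holds. The rule is individually rational, and it is cheat-proof by Theorem \ref{char}.

\emph{Necessity.} If $s=3$ and $n\le6$, then $d_1\le0$, and Lemma \ref{two} i) gives a safe inflation. Let $s\ge4$ and $n\le3C$. The positive integers $n-3$ and $3C+1-n$ have sum $3C-2\ge16$, so their product is at least $15$. By \eqref{Ws}, $W_s<0$, that is,
\[
d_{s-3}e_{s-2}>d_{s-2}e_{s-3}.
\]
If $d_{s-3}<0$, the inflation of order $s-3$ has a positive guaranteed gain, by Lemma \ref{two} i). Otherwise some pooling of order $s-3$ has one, by Lemma \ref{two} ii).
\end{proof}

\section*{References}
\begin{verse}

Asker, J. (2010). \textit{A Study of the Internal Organization of a Bidding Cartel}, American Economic Review, 100, 724--762.

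Briata, F., Dall'Aglio, A., Dall'Aglio, M. and Fragnelli, V. (2017). \textit{The Shapley Value in the Knaster Gain Game}, Annals of Operations Research, 259, 1--19; arXiv:1602.08068.

Briata, F., Dall'Aglio, M. and Fragnelli, V. (2012). \textit{Dynamic Collusion and Collusion Games in Knaster's Procedure}, AUCO Czech Economic Review, 6, 199--208.

Bu, X., Song, J. and Tao, B. (2023). \textit{On Existence of Truthful Fair Cake Cutting Mechanisms}, Artificial Intelligence, 319, 103904; arXiv:2104.07387.

Corradi, C. and Corradi, V. (2011). \textit{Strategic Manipulations and Collusions in Knaster Procedure: A Comment}, Mathematical Methods in Economics and Finance, 5/6, 15--18.

Cr\'emer, J. and McLean, R.P. (1988). \textit{Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions}, Econometrica, 56, 1247--1257.

Fragnelli, V. and Marina, M.E. (2009). \textit{Strategic Manipulations and Collusions in Knaster Procedure}, AUCO Czech Economic Review, 3, 143--153.

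Graham, D.A., Marshall, R.C. and Richard, J.-F. (1990). \textit{Differential Payments within a Bidder Coalition and the Shapley Value}, American Economic Review, 80, 493--510.

Hartman, E., Segal-Halevi, E. and Tao, B. (2025). \textit{It's Not All Black and White: Degree of Truthfulness for Risk-Avoiding Agents}, arXiv:2502.18805.

Huang, H., Tao, B., Yang, M. and Zhou, S. (2025). \textit{Incentive Analysis of Collusion in Fair Division}, arXiv:2510.01689.

Knaster, B. (1946). \textit{Sur le Probl\`eme du Partage Pragmatique de H. Steinhaus}, Annales de la Soci\'et\'e Polonaise de Math\'ematique, 19, 228--230.

Mailath, G.J. and Zemsky, P. (1991). \textit{Collusion in Second Price Auctions with Heterogeneous Bidders}, Games and Economic Behavior, 3, 467--486.

McAfee, R.P. and McMillan, J. (1992). \textit{Bidding Rings}, American Economic Review, 82, 579--599.

Milgrom, P.R. and Weber, R.J. (1982). \textit{A Theory of Auctions and Competitive Bidding}, Econometrica, 50, 1089--1122.

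Owen, G. (1972). \textit{Multilinear Extensions of Games}, Management Science, 18, P64--P79.

Shapley, L.S. (1953). \textit{A Value for $n$-Person Games}, in Kuhn, H.W. and Tucker, A.W. (eds.), Contributions to the Theory of Games II, Princeton, Princeton University Press, 307--317.

\end{verse}

\end{document}
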